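\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}

\begin{document}

\title{The Price of Each Missing Logarithm in Certified Information and Dispersion Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tavakoli, Nguyen, and Bose bound the mutual information $I$ and the dispersion $V$ of an $N\times M$ channel without logarithms, assuming that each transition probability is within relative distance $\eta$ of its output marginal. We determine how far such certificates can be improved with a given amount of computation. The model is unit-cost real arithmetic with square roots and comparisons, and both the channel and its input distribution are inputs. For fixed $\eta\le1/2$ and all $k\ge6$, certifying $I$ to within $\eta^k$ with at most $g$ logarithms takes $\Theta(NM+(NM-g)_+\log k)$ operations. For $V$, the factor $(NM-g)_+$ becomes $(NM-1-g)_+$. Thus the cost stays bounded as the gap shrinks if and only if $NM$, respectively $NM-1$, logarithms are allowed. For large blocklength $n$, a log-free design rate within $1/n$ of the normal approximation costs $\Theta(NM\log\log n)$ operations. For $M\ge6$, the same lower bound holds for approximating the optimal coding rate.
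\end{abstract}

\section{Introduction}

At blocklength $n$ and error probability $\varepsilon$, codes for a discrete memoryless channel are commonly designed from the normal approximation~\cite{PPV}
\begin{equation}
R_{\rm na}(n,\varepsilon)=I-\sqrt{V/n}\;Q^{-1}(\varepsilon).
\label{eq:na}
\end{equation}
Evaluating $I$ and $V$ from their definitions takes one logarithm for each of the $NM$ channel entries. Tavakoli, Nguyen, and Bose~\cite{TNB} replace these logarithms by $O(NM)$ arithmetic operations and square roots. When the transition probabilities are within relative distance $\eta<1/2$ of the output marginals, they obtain a guaranteed rate with gap $O(\eta)+O(\eta/\sqrt n)+O(\log n/n)$.

\subsection{Motivation}

The first term of this gap does not decay with $n$. In terms of the chi-squared information it is $O(\eta)\chi^2$, which is $O(\eta^3)$. Gaining one more order for symmetric classes is left open in~\cite{TNB}. Further Taylor terms give any fixed order, so the limit on improvement is its cost.

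Two savings look plausible. First, only one weighted sum of logarithms is wanted, so work might be shared among the entries. Second, a few calls to a logarithm routine might suffice, as one call does for $\sum_i\ln x_i=\ln\prod_ix_i$. We show that, in the worst case, sharing gains at most a constant factor and each call does the work of only one entry.

\subsection{Main Contributions}

The model is unit-cost real arithmetic, with the input distribution and the channel as inputs (Definition~\ref{def:prog}). Let $N,M\ge2$ and $0<\eta\le1/2$, and put
\[
\kappa_I=NM,\qquad \kappa_V=NM-1 .
\]

\textbf{(C1) Lower bound.}
For $k\ge6$, certifying $F\in\{I,V\}$ to within $\eta^k$ with at most $g$ logarithms requires
\[
\Omega\big(NM+(\kappa_F-g)_+\log k\big)
\]
operations, even if linear operations are free. The constant is absolute, so the bound also covers alphabets much larger than the inverse of the gap.

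\textbf{(C2) Tightness.}
For fixed $\eta$, this bound is attained up to a constant factor for every $g$. If linear operations are free, $g=0$, and $k\le NM$, it is attained uniformly in $\eta$.

\textbf{(C3) Design rate.}
Fix $\eta$, $\varepsilon<1/2$, and $\beta\in(0,1]$. For large $n$, certifying~\eqref{eq:na} to within $n^{-\beta}$ costs $\Theta(NM+(NM-g)_+\log\log n)$. For $M\ge6$ and $g\le NM/66$, approximating the optimal rate to within $n^{-\beta}$ costs $\Omega(NM\log\log n)$.

These results concern orders of growth. Our constants are far too weak to constrain any particular word length.

\subsection{Relation to Prior Work}

Sharp comparisons of relative entropy with chi-squared divergences appear in~\cite{SV,Sason}. Small conic approximations of the logarithm appear in~\cite{FSP}. These works give bounds or constructions and do not prove lower bounds on cost. Our upper bounds use the classical arithmetic--geometric mean (AGM) method~\cite{Brent,Newman} and fast power sums~\cite{Strassen}. For one elementary function, degree arguments give lower bounds of order $\log\log(1/\mathrm{gap})$ on the number of rational operations; see~\cite{BB}.

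Strassen's degree bound~\cite{Strassen}, applied to the gradient by Baur and Strassen~\cite{BS} and extended to computation trees by Ben-Or~\cite{BenOr}, gives superlinear bounds for \emph{exact} computation. For exact formulas, logarithms can also be counted through algebraic independence, as in~\cite{Ax}. Neither argument applies directly at a positive gap, because the derivatives of an accurate output can be wildly inaccurate. We are not aware of a published superlinear lower bound for approximating $I$ or $V$, or of one that counts logarithms at a positive gap.

Our proof replaces differentiation by minimisation. It borrows Ben-Or's encoding of a computation path, a standard deformation from real algebraic geometry~\cite[Ch.~12]{BPR}, the idea behind the Bombieri--Pila determinant method~\cite{BP}, and a classical Wronskian zero estimate (cf.~\cite{BeBe}). We prove the versions that we need.

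\subsection{Paper Organisation}

Section~\ref{sec:setup} defines the model and records two preliminary facts. Section~\ref{sec:main} proves (C1) and (C2). Section~\ref{sec:rate} proves (C3).

\section{Setup and Notation}
\label{sec:setup}

Let $\bpi$ be an input distribution with full support. Let $T=[t_{ij}]$ be an $N\times M$ channel with output marginals $s_j=\sum_i\pi_it_{ij}>0$. Information is measured in nats, $\log$ has base $2$, and $\varphi(t)=t\ln t$. Implied constants are absolute unless stated otherwise.

\begin{definition}[Admissible inputs]
Put $\delta_{ij}=t_{ij}/s_j-1$ and $\imath_{ij}=\ln(1+\delta_{ij})$. The pair $(\bpi,T)$ is \emph{admissible} if all $|\delta_{ij}|\le\eta$. As in~\cite{TNB}, $I$ and $V$ are the mean and variance of $\imath_{ij}$ under $\pi_it_{ij}$, and $\chi^2=\sum_{i,j}\pi_is_j\delta_{ij}^2$.
\end{definition}

Since $\eta\le1/2$, we have $|\imath_{ij}|\le\ln2$ and $I\le\chi^2\le1/4$.

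\begin{definition}[Programs]
\label{def:prog}
A \emph{program} is a finite computation tree with real inputs and arbitrary stored real constants. A node either applies one of $+,-,\times,\div,\sqrt{\ },\ln$ to available values, or branches on the sign of one such value. A leaf returns an available value. Every operation must be defined on the inputs under consideration.

The \emph{length} is the largest number of nodes on a path. The \emph{nonscalar length} omits additions, subtractions, and multiplications by stored constants. The program \emph{uses $g$ logarithms} if each path has at most $g$ nodes of type $\ln$.
\end{definition}

\begin{definition}[Certificates]
A program \emph{certifies $F$ with gap $\gamma$} if its output lies in $[F-\gamma,F]$ for every admissible $(\bpi,T)$. Among programs that certify $F$ with gap $\eta^k$ using $g$ logarithms, $L_F(k,g)$ is the least length and $L_F^\times(k,g)$ is the least nonscalar length.
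\end{definition}

The program may depend on $N,M,\eta,k$. Adding $\gamma$ to the output gives an upper certificate, so the choice of side is immaterial.

\begin{definition}[Weighted smoothness]
Given weights $w_e>0$ on the coordinates of $\R^d$, put $\langle u,v\rangle=\sum_ew_eu_ev_e$, with norm $\|\cdot\|$. The corresponding gradient is $\nabla_ef=w_e^{-1}\partial f/\partial x_e$. A $C^2$ function is \emph{$H$-smooth} if its second derivative in each direction $v$ has modulus at most $H\|v\|^2$. We write $A=1+H/2$.
\end{definition}

\begin{definition}[Stable nodes]
Points $\zeta_1,\dots,\zeta_K$ are \emph{$(m,\tau)$-stable} if there are polynomials $\ell_1,\dots,\ell_K$, of degree less than $m$ in each variable, with the following property. Whenever $\|\zeta-\zeta_l\|_\infty\le\tau$, the vector $(\ell_1(\zeta),\dots,\ell_K(\zeta))$ is within Euclidean distance $1/2$ of the $l$th unit vector.
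\end{definition}

\subsection{Two Preliminary Facts}

A positive table $p_{ij}=w_{ij}x_{ij}$ with total $P$ determines a pair $(\bpi,T)$ by normalisation. For this pair, $\imath_{ij}=\ln(p_{ij}P/(p_{i\cdot}p_{\cdot j}))$, where dots denote sums. Put $f_I=PI$ and $f_V=PV$. Let $\nu_i$ and $\mu_j$ be the $p$-weighted means of $\imath$ over row $i$ and column $j$.

\begin{proposition}[Gradients]
\label{prop:grad}
We have
\begin{align}
\nabla_{ij}f_I&=\imath_{ij},\label{eq:gI}\\
\nabla_{ij}f_V&=(\imath_{ij}-I)^2+2(\imath_{ij}+I-\nu_i-\mu_j).\label{eq:gV}
\end{align}
Where $x_{ij}\ge1$, $|\imath_{ij}|\le1$ for all $i,j$, and $1\le P\le2$, both functions are $H$-smooth for an absolute constant $H$.
\end{proposition}

\begin{proof}
Differentiating $f_I=\sum p\,\imath$ and $f_V=\sum p\,\imath^2-f_I^2/P$ in $p_{ij}$ gives \eqref{eq:gI} and \eqref{eq:gV}.

For a direction $v$, put $a_{ij}=v_{ij}/x_{ij}$ and $B=\sum pa^2\le\|v\|^2$. Let $\bar a,\bar a_{i\cdot},\bar a_{\cdot j}$ be the $p$-weighted means over the table, a row, and a column. Along $v$ we have $p'=pa$, $p''=0$, and
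\begin{align*}
\imath_{ij}'&=a_{ij}+\bar a-\bar a_{i\cdot}-\bar a_{\cdot j},\\
\imath_{ij}''&=-a_{ij}^2-\bar a^2+\bar a_{i\cdot}^2+\bar a_{\cdot j}^2 .
\end{align*}
Jensen's inequality gives $\sum p(\imath')^2\le16B$ and $\sum p|\imath''|\le4B$. By Cauchy--Schwarz, each of $P$, $\sum p\,\imath$, and $\sum p\,\imath^2$ has first derivative $O(\sqrt B)$ and second derivative $O(B)$. The claim follows.
\end{proof}

\begin{proposition}[AGM logarithm~\cite{Brent,Newman}]
\label{prop:agm}
For $b\ge2$ and $u\in[1/3,3]$, $O(\log b)$ arithmetic operations and square roots give $\ln u$ with error $O(2^{-b})$.
\end{proposition}

\begin{proof}
Put $\sigma=4^{-b}u$. Gauss's formula states that
\[
\frac{\pi}{2\,\mathrm{AGM}(1,\sigma)}=\int_0^\infty\frac{dy}{\sqrt{(y^2+1)(y^2+\sigma^2)}} .
\]
The substitution $y\mapsto\sigma/y$ shows that this is twice the integral over $[0,\sqrt\sigma]$, where $y^2+1=1+O(\sigma)$. It therefore equals $\ln(4/\sigma)+O(b4^{-b})$. One AGM step replaces the logarithm $r$ of the ratio of the two means by $\ln\cosh(r/2)\le\min(r/2,r^2/8)$. Initially $r=O(b)$, so $O(\log b)$ steps give relative error $O(4^{-b})$.
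\end{proof}

\section{Main Results: Counting Lemma and Logarithm Trade-Off}
\label{sec:main}

The argument compares two dimensions. A short program with $d$ inputs and $g$ logarithms places approximate gradients on an algebraic set with $d+g$ parameters. The true gradient graph of $f_F$ behaves, for polynomials of degree $m$, like a set with $d+\kappa_F$ parameters.

\subsection{Approximate Gradients}

\begin{lemma}[Approximate gradients]
\label{lem:grad}
Let $f$ be $H$-smooth on a compact box $\Omega\subset\R^d$. Take a program of nonscalar length $L$, using $g$ logarithms, whose output is at most $f$ on $\Omega$. Let $x^a\in\Omega$ be finitely many inputs that reach the same leaf, with outputs at least $f(x^a)-E$, where $E>0$. Then there are $\tx^a,\ty^a\in\R^d$ such that
\begin{equation}
\|\tx^a-x^a\|^2\le3E,\quad \ty^a=\nabla f(x^a)+2A(\tx^a-x^a).
\label{eq:close}
\end{equation}
Moreover, the functions $a\mapsto\ell(\tx^a,\ty^a)$, with $\ell$ a polynomial of degree at most $D$, form a space of dimension at most
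\begin{equation}
25^{d+L}\binom{D+d+g}{d+g}.
\label{eq:dim}
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1 (Encoding the path).}
Describe each side $[\alpha,\alpha']$ of $\Omega$ by $(x_e-\alpha)(\alpha'-x_e)=z^2$, with a new variable $z$. Each nonscalar node on the path has operands $U,U'$ that are affine in $x$ and earlier results. Encode it with at most two new variables:
\begin{itemize}
\item a product by $z=UU'$;
\item a quotient by $zU'=U$ and $z'U'=1$;
\item a square root by $z^2=U$ and $z=z'^2$;
\item a test by $U=0$, or by $\pm U=z^2$ and $zz'=1$;
\item a logarithm by $U=e^z$.
\end{itemize}
Now let $z\in\R^r$, $r\le2d+2L$, list all variables, including $x$. The solution set $S$ projects onto the inputs in $\Omega$ that reach the leaf. On $S$, the output is an affine function $o(z)\le f(x)$. Choose $z^a\in S$ above $x^a$.

\textbf{Step 2 (Minimisation).}
Put $b^a=\nabla f(x^a)-2Ax^a$ and
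\[
\Phi_a(z)=A\|x\|^2+\langle b^a,x\rangle-o(z).
\]
The function $A\|x\|^2+\langle b^a,x\rangle-f(x)$ is stationary at $x^a$, and its second derivative in direction $v$ is at least $2\|v\|^2$. Hence
\begin{equation}
\Phi_a(z)\ge\Phi_a(z^a)-E+\|x-x^a\|^2\quad(z\in S).
\label{eq:growth}
\end{equation}

Let $\Sigma(z)$ be the sum of the squared residuals of the equations defining $S$. Fix $\sigma>0$ with $\sigma\sum_j(z_j^a)^6\le E$ for all $a$. For $\Lambda>0$, let $\tilde z^a$ minimise the coercive function
\[
\Phi_a(z)+\sigma\textstyle\sum_jz_j^6+\Lambda\Sigma(z)
\]
over $\R^r$. The minimum is at most $\Phi_a(z^a)+E$. So, as $\Lambda\to\infty$, the minimisers stay bounded, and every limit point $z$ lies in $S$ and has $\Phi_a(z)\le\Phi_a(z^a)+E$. By~\eqref{eq:growth}, it satisfies $\|x-x^a\|^2\le2E$.

Fix one $\Lambda$ so large that the $x$-part $\tx^a$ of $\tilde z^a$ satisfies $\|\tx^a-x^a\|^2\le3E$ for all $a$. Put $\ty^a=b^a+2A\tx^a$. This gives~\eqref{eq:close}.

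\textbf{Step 3 (Degree reduction).}
Let $h^a$ list the values at $\tilde z^a$ of the at most $g$ exponentials from Step~1. The stationarity conditions have the form
\[
(\tilde z_j^a)^5=C_j(\tilde z^a,b^a,h^a),\qquad 1\le j\le r,
\]
where the $C_j$ are polynomials of degree at most $3$ that do not depend on $a$. Substituting these identities lowers total degree. On our points, a polynomial of degree at most $D$ in $(z,b,h)$ therefore agrees with one of degree at most $D$ in which each $z_j$ has exponent at most $4$. There are at most $5^r\binom{D+d+g}{d+g}$ such monomials. Since $(\tx,\ty)$ is linear in $(z,b)$, \eqref{eq:dim} follows.
\end{proof}

\subsection{Counting Lemma}

\begin{lemma}[Counting accurate inputs]
\label{lem:count}
Let $f$ be $H$-smooth on a compact box $\Omega\subset\R^d$, with weights $w_e\ge w_0/d$, and let $m\ge2$. Fix disjoint nonempty sets $B$ of coordinates, called blocks. Each block has a subset $B'\subseteq B$ and an $(m,\tau_B)$-stable family of at most $m^8$ nodes in $\R^B\times\R^{B'}$. Put $\tau=\min_B\tau_B$.

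Let $\mathcal G\subset\Omega$ consist of one point $x$ for each choice of a node in every block. Assume that $(x_B,\nabla_{B'}f(x))$ is within $\tau_B/2$ of the chosen node in the maximum norm.

Suppose that a program of nonscalar length $L$, using $g\le d$ logarithms, has output at most $f$ on $\Omega$ and at least $f-E$ on $\mathcal G$, where
\begin{equation}
E=\frac{w_0\tau^2}{48A^2m^8}.
\label{eq:E}
\end{equation}
Then $|\mathcal G|\le2^{7L+16d}\,m^{d+g}$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (Pigeonholing).}
At least $3^{-L}|\mathcal G|$ points reach one leaf. Apply Lemma~\ref{lem:grad} to them. Call a block \emph{bad} for $a$ if it contains a coordinate with $|\tx_e^a-x_e^a|>\tau/(4A)$. By \eqref{eq:close} and \eqref{eq:E}, at most $d/m^8$ blocks are bad for any $a$. In every other block, $(\tx_B^a,\ty_{B'}^a)$ is within $\tau_B$ of the chosen node.

There are at most $2^d$ possible sets of bad blocks. For each, there are at most $(m^8)^{d/m^8}\le2^d$ choices of nodes in those blocks. Hence some $J\ge3^{-L}4^{-d}|\mathcal G|$ points share both their bad blocks and their nodes in them. These points have distinct choices $(a_B)$ in the good blocks.

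\textbf{Step 2 (Rank).}
Using the polynomials of each block, form the $J\times J$ matrix
\[
\Gamma_{ab}=\prod_{B\ \mathrm{good}}\ell_{a_B}(\tx_B^b,\ty_{B'}^b).
\]
Its diagonal entries are at least $2^{-d}$. Each column is a subvector of a tensor product of at most $d$ vectors, each of norm at most $3/2$. The trace is at most the sum of the singular values, so
\[
\operatorname{rank}\Gamma\ge\frac{(\operatorname{tr}\Gamma)^2}{\|\Gamma\|_F^2}\ge9^{-d}J .
\]
Each row is a polynomial of degree at most $2md$ in $(\tx^b,\ty^b)$. By~\eqref{eq:dim},
\[
\operatorname{rank}\Gamma\le25^{d+L}\big(e(2m+1)\big)^{d+g}\le25^{d+L}49^dm^{d+g}.
\]
Thus $|\mathcal G|\le75^L\,44100^d\,m^{d+g}$.
\end{proof}

\subsection{Stable Nodes on Gradient Graphs}

We need four kinds of block. Each has $q$ variables $x_e$ and $q$ logarithms $\lambda_e=\ln R_e(x)$, which vanish at $x=(1,\dots,1)$:
\begin{itemize}
\item[(a)] $q=1$ and $R=x$;
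\item[(b)] $q=2$ and $R_e=2x_e/(x_1+x_2)$;
\item[(c)] $q=4$, the variables form a $2\times2$ table, and $R_e$ is $x_e$ times the table sum, divided by the row and column sums through $e$;
\item[(d)] $q=1$ and $R=x/(2-x)$.
\end{itemize}
A block also has functions $G_1,\dots,G_{q'}$. In its \emph{information version}, $G_e=\lambda_e$ and $q'=q$. Kinds (a)--(c) have a \emph{dispersion version} as well:
\begin{align*}
\text{(a)}\quad G&=\lambda^2+2\lambda,\\
\text{(b)}\quad G_e&=\lambda_e^2+2(\lambda_e-\bar\lambda),\\
\text{(c)}\quad G_e&=(\lambda_e-\bar\lambda)^2+2(\lambda_e+\bar\lambda-\bar\lambda_{\mathrm{row}(e)}-\bar\lambda_{\mathrm{col}(e)}).
\end{align*}
Bars denote $x$-weighted means. Here $q'=q$ in (a) and (b), while in (c) we keep only $e=1,2,3$, so $q'=3$.

\begin{lemma}[Stable interpolation]
\label{lem:nodes}
There is an absolute constant $c_0\ge1$ with the following property. For each of these seven blocks, each even $m\ge2$, and each $\rho\in(0,1/8]$, there are $K=m^{q+q'}$ points $\xi\in[1,1+\rho]^q$ such that the nodes $(\xi,G(\xi))$ are $(m,\rho^{m^{c_0}})$-stable.
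\end{lemma}

\begin{proof}
Restrict all functions to the curve $x_e(u)=1+u^{m^{e-1}}$, $1\le e\le q$. Let $\Pi\in\Z[u]$ be the product of the variables, sums, and differences that occur as factors in the $R_e$. Then
\[
\deg\Pi\le9m^3,\quad \Pi\lambda_e'\in\Z[u],\quad \Pi^2G_e\in\Z[u,\lambda],
\]
and $\Pi_0=\Pi(0)$ is an integer between $1$ and $64$.

\textbf{Step 1 (Independence).}
Consider a complex root of $x_e(u)$. Since $m$ is even, each later variable equals $2$ there. Each earlier variable equals $1+\omega$ with $|\omega|=1$ and $\omega\ne-1$, so it has positive real part. The root is thus a simple zero of $R_e$, and is neither a zero nor a pole of any other $R_{e'}$.

Continuation around this root adds $2\pi i$ to $\lambda_e$ and fixes the other logarithms. A polynomial relation among the $\lambda_e$ over $\R(u)$ would therefore hold on $\lambda+2\pi i\Z^q$, and so would be trivial.

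The $G_e$ are also algebraically independent over $\R(u)$. Indeed, their top-degree parts in $\lambda$ are linearly independent linear forms, or the squares of such forms. In the dispersion version of (c), the forms are $\lambda_e-\bar\lambda$ for $e\le3$, which are independent because $x_4\not\equiv0$.

\textbf{Step 2 (Order of vanishing).}
Let $W\not\equiv0$ be the Wronskian of the $J=(D+1)^{q+1}$ monomials in $(u,\lambda)$ of degree at most $D$ in each variable. The $j$th derivative of such a monomial, multiplied by $\Pi^j$, is a polynomial in $(u,\lambda)$ of degree at most $D+j\deg\Pi$ in $u$. Hence $\Pi^{J(J-1)/2}W=U(u,\lambda)$ for a polynomial $U$.

Adding a constant vector to $\lambda$ leaves $\lambda'$ unchanged and transforms the monomials by a constant unitriangular matrix. It therefore changes neither $W$ nor $U(u,\lambda)$. So $U(u,\lambda)=U(u,0)$, a nonzero polynomial of degree at most $J(D+J\deg\Pi)$.

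If a nonzero combination of the monomials vanishes to order $o$ at $0$, then $W$ vanishes to order at least $o-J+1$. Thus $o\le m^{O(1)}$ whenever $D\le m^{O(1)}$.

\textbf{Step 3 (A nonzero determinant).}
Let $F_1,\dots,F_K$ be the monomials in $(x-1,G)$ of degree less than $m$ in each variable. On the curve they are the functions $u^j\prod_eG_e^{a_e}$ with $j<m^q$ and $a_e<m$. They are linearly independent by Step~1.

Multiplying by $\Pi^{8m}$ and applying Step~2 shows that their span has a basis with distinct orders of vanishing $o_1<\dots<o_K\le m^{O(1)}$. Consequently
\[
\Delta(u)=\det[F_j(lu)]_{j,l=1}^K
\]
vanishes to order exactly $o=\sum_jo_j\le m^{O(1)}$, because the generalised Vandermonde determinant $\det[l^{o_j}]$ is nonzero.

\textbf{Step 4 (Its size).}
Call a power series in $v$ \emph{integral} if all its derivatives at $0$ are integers. Integral series form a ring that is closed under $v\mapsto lv$ for integers $l$.

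Substitute $u=\Pi_0v$. Then $\Pi_0/\Pi$ has integer Taylor coefficients, and hence so does $d\lambda_e/dv$. So $\lambda_e$, $\Pi_0^2G_e$, and $\Pi_0^{8mK}\Delta$ are integral. The coefficient $\Delta_o$ of $u^o$ in $\Delta$ thus satisfies
\[
|\Delta_o|\ge\Pi_0^{-8mK-o}/o!\ge2^{-m^{O(1)}}.
\]

On a complex disc $|u|\le u_0$ of absolute radius, all $x_e-1$ and $G_e$ are analytic and have modulus at most $1/2$. Hence $|\Delta|\le K!$ for $|u|\le u_0/K$. For $0<u\le u_0/(2K)$, Cauchy's estimate gives
\[
|\Delta(u)-\Delta_ou^o|\le2\,K!\,(Ku/u_0)^{o+1}.
\]
Choose $u=\rho^{m^c}$ with $c$ a large absolute constant. Then $Ku\le\min(\rho,u_0/2)$ and $|\Delta(u)|\ge|\Delta_o|u^o/2\ge\rho^{m^{O(1)}}$.

\textbf{Step 5 (Stability).}
Take $\xi_l=x(lu)$ for $1\le l\le K$. By Cramer's rule, the Lagrange polynomials of the resulting nodes, written in the monomials $F_j$, have coefficients at most $K!/|\Delta(u)|\le\rho^{-m^{O(1)}}$. Each monomial is $8m$-Lipschitz in the maximum norm on the cube where its arguments have modulus at most $1$. For large $c_0$, moving a node by $\rho^{m^{c_0}}$ therefore changes each Lagrange polynomial by at most $1/(2K)$.
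\end{proof}

\subsection{The Trade-Off}

A \emph{tiled channel} has uniform input and $t_{ij}=(1+\delta_{ij})/M$. The matrix $\delta$ consists of $\lfloor N/2\rfloor\lfloor M/2\rfloor$ tiles
\[
\begin{bmatrix}v_e&-v_e\\-v_e&v_e\end{bmatrix},\qquad|v_e|\le\eta,
\]
with zeros in any leftover row or column. Its output marginal is uniform, so it is admissible.

\begin{lemma}[Linear cost]
\label{lem:linear}
For $F\in\{I,V\}$, $k\ge6$, and every $g$, we have $L_F^\times(k,g)\ge NM/42$.
\end{lemma}

\begin{proof}
For $|\delta|\le1/2$ we have $\varphi(1+\delta)-\delta\ge\delta^2/3$ and $(1+\delta)\ln^2(1+\delta)\ge\delta^2/2$. Together with $I\le\chi^2\le1/4$, these give $I,V\ge\chi^2/4$.

Run a program of nonscalar length $L$ on tiled channels, which have $d\ge NM/9$ parameters. The operands of the nonscalar nodes on the path of $v=0$ involve at most $2L$ linear forms in $v$. On the common kernel of these forms, the path is unchanged and the output is affine.

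The intersection of this kernel with $[-\eta,\eta]^d$ has a vertex $v$ with at least $d-2L$ coordinates equal to $\pm\eta$. At both $v$ and $-v$, we have $F\ge(d-2L)\eta^2/(NM)$. The average of the two outputs is the output at $0$, which is at most $0$. Hence $(d-2L)/(NM)\le\eta^{k-2}\le1/16$, which gives the claim.
\end{proof}

\begin{theorem}[Logarithm trade-off]
\label{thm:main}
There are absolute constants $c,C>0$ such that, for $F\in\{I,V\}$, $N,M\ge2$, $0<\eta\le1/2$, $k\ge6$, and $g\ge0$,
\begin{align}
L_F^\times(k,g)&\ge c\big[NM+(\kappa_F-g)_+\log k\big],\label{eq:lower}\\
L_F(k,g)&\le C\big[NM+(\kappa_F-g)_+\log\big(k\log\tfrac1\eta\big)\big].\label{eq:upper}
\end{align}
Since $L_F^\times\le L_F$, the bounds match for each fixed $\eta$. They match with absolute constants when $k\ge\log(1/\eta)$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Upper bound).}
For $I$, use the $NM$ logarithms of $1+\delta_{ij}$. A variance is unchanged by a shift, so for $V$ use the $NM-1$ logarithms of $(1+\delta_{ij})/(1+\delta_{11})$ with $(i,j)\ne(1,1)$. All arguments lie in $[1/3,3]$.

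Evaluate up to $g$ of these exactly. Evaluate the rest by Proposition~\ref{prop:agm} with $b=k\log(1/\eta)+O(1)$. The resulting mean or variance has error at most $\eta^k/2$. Subtracting $\eta^k/2$ proves~\eqref{eq:upper}.

\textbf{Step 2 (Three scales).}
For the lower bound, Lemma~\ref{lem:linear} allows us to assume $g<\kappa_F$. Put $d=NM$ and fix an even $m\ge2$. With a large absolute constant $C_1$, define
\[
\rho_{\rm a}=\frac\eta4,\quad \rho_{\rm b}=\frac{\tau_{\rm a}}{C_1},\quad \rho_{\rm c}=\frac{\tau_{\rm b}}{C_1},\quad \theta=\frac{\tau_{\rm c}}{C_1},
\]
where each $\tau$ is the corresponding $\rho$ raised to the power $m^{c_0}$. Then $\theta\ge\eta^{m^{O(1)}}$.

Give rows $1,2$ weight $1/2$ and every other row weight $\theta/N$. Give columns $1,2$ weight $1/2$ and every other column weight $\theta/M$. Let $w_{ij}$ be the product of the row and column weights, so that $w_{ij}\ge\theta^2/d$.

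Consider the tables $p_{ij}=w_{ij}x_{ij}$ with $x\in\Omega=[1,1+\eta/4]^d$. They satisfy $1\le P\le2$ and
\[
(1+\eta/4)^{-2}\le1+\delta_{ij}\le(1+\eta/4)^2,
\]
so they are admissible.

Take a certificate for $F$ with gap $\eta^k$ and nonscalar length $L$. Normalise the table, run the certificate, and multiply by $P$. This gives a program of nonscalar length at most $L+2d$, with no new logarithms, whose output lies in $[f_F-2\eta^k,f_F]$ on $\Omega$.

\textbf{Step 3 (Blocks).}
Partition the table as follows. The corner $i,j\le2$ is a block of kind (c). The first two entries of each other row form a block of kind (b), as do the first two entries of each other column. Each remaining entry is a block of kind (a). Use the information versions for $F=I$ and the dispersion versions for $F=V$. Summed over all blocks, $\sum q=d$ and $\sum q'=\kappa_F$.

Apply Lemma~\ref{lem:nodes} to each block, with the radius $\rho_{\rm a}$, $\rho_{\rm b}$, or $\rho_{\rm c}$ of its kind. Let $\mathcal G$ be the product of the resulting point sets. Then $|\mathcal G|=m^{d+\kappa_F}$.

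\textbf{Step 4 (The blocks decouple).}
Fix $x\in\mathcal G$. Every row has all but an $O(\theta)$ fraction of its mass in its first two entries, and so does every column. Thus
\[
1+\delta_{ij}=\frac{x_{ij}(x_{11}+x_{12}+x_{21}+x_{22})}{(x_{i1}+x_{i2})(x_{1j}+x_{2j})}\,(1+O(\theta)).
\]
It follows that $\imath_e-\lambda_e$ is $O(\theta)$ in the corner, $O(\rho_{\rm c})$ in blocks of kind (b), and $O(\rho_{\rm b})$ in blocks of kind (a).

The same three error bounds hold for \eqref{eq:gV} minus $G_e$, for these reasons.
\begin{itemize}
\item In the corner, $I,\nu_i,\mu_j$ equal the corresponding means of $\lambda$ up to $O(\theta)$.
\item In a pair from row $i>2$, we have $I,\mu_1,\mu_2=O(\rho_{\rm c})$ and $\nu_i=\bar\lambda+O(\rho_{\rm c})$. Pairs from columns are symmetric.
\item For $i,j>2$, all of $I,\nu_i,\mu_j$ are $O(\rho_{\rm b})$.
\end{itemize}
For large $C_1$, Proposition~\ref{prop:grad} therefore shows that $(x_B,\nabla_{B'}f_F(x))$ is within $\tau_B/2$ of its node in every block.

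\textbf{Step 5 (Assembly).}
Take $w_0=\theta^2$ and $\tau=\tau_{\rm c}$ in~\eqref{eq:E}. There is an absolute constant $c_2$ such that $2\eta^k\le E$ whenever $k\ge m^{c_2}$. In that case Lemma~\ref{lem:count} gives
\[
(\kappa_F-g)\log m\le7L+30d .
\]
If $k\ge2^{c_2}$, take the largest even $m\le k^{1/c_2}$, for which $\log m\ge(\log k)/(2c_2)$. This yields $(\kappa_F-g)\log k=O(L+d)$. The same estimate is trivial for $k<2^{c_2}$. Lemma~\ref{lem:linear} gives $d\le42L$, and \eqref{eq:lower} follows.
\end{proof}

\begin{example}[Binary channels]
For $N=M=2$, four logarithms give $I$ exactly and three give $V$ exactly, with $O(1)$ operations. With one logarithm fewer and $\eta$ fixed, gap $\eta^k$ costs $\Theta(\log k)$ in either case. This remains true however the available logarithms are nested or combined with branching.
\end{example}

\begin{remark}[Arbitrary subroutines]
Suppose the $g$ special nodes may evaluate arbitrary functions of one real variable, such as the floor function or a look-up table. Then \eqref{eq:lower} holds with $2g$ in place of $g$. In Lemma~\ref{lem:grad}, encode such a node by two equations that fix its argument and its result at their values for the input $x^a$. The solution set now depends on $a$, but it still consists of valid runs and contains $z^a$. The two fixed values replace one coordinate of $h^a$. The rest of the proof is unchanged.
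\end{remark}

The factor $\log(1/\eta)$ in~\eqref{eq:upper} matters when $\eta\to0$ with $k$ fixed, which is the regime of~\cite{TNB}. It disappears if linear operations are free and the channel is large enough.

\begin{proposition}[Tightness uniformly in $\eta$]
\label{prop:small}
For $F\in\{I,V\}$, $6\le k\le NM$, and $0<\eta\le1/2$, we have $L_F^\times(k,0)=\Theta(NM\log k)$.
\end{proposition}

\begin{proof}
The lower bound is~\eqref{eq:lower}. The Taylor coefficients of $(1+\delta)\ln(1+\delta)$ and $(1+\delta)\ln^2(1+\delta)$ have modulus at most $1$. Truncating both after degree $D=\lceil k\rceil+4$ gives $I$ and $V$ to within $\eta^k/2$, as functions of the moments $\sum_{i,j}\pi_is_j\delta_{ij}^l$ with $l\le D$.

These moments are the first coefficients of $\sum_{i,j}\pi_is_j/(1-\delta_{ij}u)$. Following~\cite{Strassen}, add the fractions in a balanced tree, working modulo $u^{D+1}$. Multiplying polynomials of degree $r$, or dividing power series to order $r$, has nonscalar cost $O(r)$~\cite[Ch.~2]{BCS}. Each of the first $\lceil\log D\rceil$ levels costs $O(NM)$. The remaining levels and the final division cost $O(NM+k)$ in total.
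\end{proof}

\section{Cost of a Certified Design Rate}
\label{sec:rate}

\subsection{The Normal Approximation}

\begin{corollary}[Removing the constant gap]
\label{cor:rate}
Fix $\eta\in(0,1/2]$, $\varepsilon\in(0,1/2)$, and $\beta\in(0,1]$. For $n\ge n_0(\eta,\varepsilon,\beta)$ and all $N,M\ge2$ and $g\ge0$, the least length of a program that certifies $R_{\rm na}(n,\varepsilon)$ with gap $n^{-\beta}$ using $g$ logarithms is
\[
\Theta\big(NM+(NM-g)_+\log\log n\big).
\]
\end{corollary}

\begin{proof}
Since $V\le1$, such a program certifies $I$ with gap $n^{-\beta}+Q^{-1}(\varepsilon)/\sqrt n$. For large $n$, this is at most $\eta^k$ with $k=\sqrt{\log n}$, so \eqref{eq:lower} applies.

Conversely, evaluate the $NM$ numbers $\imath_{ij}$ as in Step~1 of Theorem~\ref{thm:main}, with $b=O(\log n)$. Use them to bound $I$ from below and $V$ from above, each to within $n^{-3}$. Substitution in~\eqref{eq:na} loses at most $n^{-3}+Q^{-1}(\varepsilon)n^{-2}\le1/n$ for large $n$.
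\end{proof}

In particular, a log-free certificate of length $O(NM)$, such as that of~\cite{TNB}, has a worst-case gap bounded away from zero as $n\to\infty$. The two $\eta$-dependent terms of the gap in~\cite{TNB} can be brought below $\log n/n$, and the price is a factor $\Theta(\log\log n)$ in length.

\subsection{The Optimal Coding Rate}

The hard instances in Theorem~\ref{thm:main} have some very small probabilities, and Corollary~\ref{cor:rate} concerns a formula for a given input distribution. The next result uses uniform marginals and the operational rate $R^*(n,\varepsilon;T)=n^{-1}\ln M^*(n,\varepsilon)$. Here $M^*$ is the largest code size under either the average or the maximal error criterion.

\begin{theorem}[Optimal rate]
\label{thm:op}
Fix $\eta\in(0,1/2]$, $\varepsilon\in(0,1)$, and $\beta\in(0,1]$. Let $N\ge2$, $M\ge6$, and $n\ge n_0(\eta,\varepsilon,\beta)$. Suppose a program uses at most $NM/66$ logarithms and approximates $R^*(n,\varepsilon;T)$ to within $n^{-\beta}$ on all tiled channels. Then its nonscalar length is $\Omega(NM\log\log n)$.
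\end{theorem}

\begin{proof}
\textbf{Step 1 (The rate of a tiled channel).}
Put $h(v)=\varphi(1+v)+\varphi(1-v)$. The two rows in a row of tiles have the same divergence $M^{-1}\sum_eh(v_e)$ from the uniform distribution $s$, where the sum is over those tiles. Let $D_*$ be the largest such divergence. We claim that
\begin{equation}
|R^*(n,\varepsilon;T)-D_*|\le C_\varepsilon/\sqrt n,
\label{eq:Rstar}
\end{equation}
with $C_\varepsilon$ depending only on $\varepsilon$.

We use two standard bounds~\cite{PPV}, valid for every $a>0$. Let $Z$ be the sum of $\ln(t_{ij}/s_j)$ over the $n$ channel uses. For independent inputs with output marginal $s$, Feinstein's lemma gives a code of size $S$ and maximal error at most $\Pr[Z\le\ln S+a]+e^{-a}$. Conversely, a code of size $S$ and average error at most $\varepsilon$ has a codeword for which $\Pr[Z>\ln S-a]\ge1-\varepsilon-e^{-a}$.

Uniform input on the best pair of rows has output marginal $s$ and gives $Z$ mean $nD_*$. Every codeword gives $Z$ mean at most $nD_*$. In both cases the variance is at most $n$, so Chebyshev's inequality proves~\eqref{eq:Rstar}.

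\textbf{Step 2 (Equalising the rows).}
In each row of tiles, keep $\lfloor M/6\rfloor$ triples of parameters and set the others to zero. This leaves $d=3\lfloor N/2\rfloor\lfloor M/6\rfloor\ge NM/11$ parameters. Write $x_e=1+v_e\in[1,1+\eta]$, take $w_e=1/d$, and put
\[
f(x)=\frac1d\sum_eh(x_e-1),\qquad \alpha=\frac{3\lfloor M/6\rfloor}{M}\ge\frac14 .
\]
Then $f$ is $3$-smooth and $\nabla_ef=\ln(x_e/(2-x_e))$. Also $D_*\ge\alpha f$, with equality when all rows of tiles have the same divergence.

Make the first two coordinates of each triple blocks of kind (d). Let each range over the $m^2$ points of Lemma~\ref{lem:nodes} with $\rho=\eta/4$. Choose the third coordinate so that $h$ sums to $h(\eta)$ over the triple. This is possible because $h$ is convex and increasing on $[0,\eta]$ with $h(0)=0$, so $2h(\eta/4)\le h(\eta)$. We obtain a set $\mathcal G$ of $m^{4d/3}$ points on which $D_*=\alpha f$.

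\textbf{Step 3 (Assembly).}
Put $\gamma=n^{-\beta}+C_\varepsilon/\sqrt n$. Add $\gamma$ to the output of the program and divide by $\alpha$. By~\eqref{eq:Rstar}, the result is at least $f$ on the whole box and at most $f+8\gamma$ on $\mathcal G$.

Apply Lemma~\ref{lem:count} to $-f$. Reversing the sign of the gradient coordinate of each node preserves stability. Take $m$ to be the largest even integer at most $(\log n)^{1/(c_0+1)}$. For large $n$, the quantity $E$ in~\eqref{eq:E} is $n^{-o(1)}$ and exceeds $8\gamma$. Hence
\[
(d/3-g)\log m\le7L+16d,
\]
where $L$ is the nonscalar length. Since $g\le d/6$ and $\log m=\Theta(\log\log n)$, the theorem follows for large $n$.
\end{proof}

\section{Conclusion}

In unit-cost real arithmetic and for fixed $\eta$, mutual information needs $NM$ logarithms, and dispersion needs $NM-1$, if the cost of a certificate is to remain bounded as its gap shrinks. Each logarithm withheld costs $\Theta(\log k)$ operations at gap $\eta^k$. Log-free certificates in the style of~\cite{TNB} can therefore reach any fixed order in $\eta$ at linear cost, but their worst-case gap cannot vanish at linear cost.

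Several questions remain. We have not determined the leading constants. We also have not determined the total length, including linear operations, when $\eta\to0$ with $k$ fixed. For arbitrary one-variable subroutines, we locate the threshold only between $\kappa_F/2$ and $\kappa_F$. Finally, Theorem~\ref{thm:op} is only a lower bound; matching it for general channels would require optimising the input distribution within the same budget.

\end{document}
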